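\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\PR}{\mathcal{PR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\mar}{\mathrm{mar}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\loss}{\mathrm{loss}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{An Oligarchy Theorem for Translucent Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A player is \emph{$\eps$-translucent} if she may believe that, were she to switch strategies, the behavior of the others would change with probability up to $\eps$. We ask which collective decisions a finite normal-form mechanism can guarantee among such players, assuming Halpern and Pass's common counterfactual belief of rationality. With two alternatives and $\eps=0$, every monotone rule can be implemented to any accuracy. We show that for $\eps>0$ the number of voters who can reliably count is of order $1/\eps$, however large the electorate.

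More precisely, suppose that there are two alternatives and no payments, and that preferences are commonly known among the voters. For every mechanism there is a decision tree that reads at most $k$ preferences and outputs an interval that meets the range of possible outcomes, whatever the unread voters prefer. For uniformly random preferences its expected length is at most $(1+\eps)^{-k}$, and this bound is sharp. We characterize the rules that can be implemented to any accuracy. With more than $1+1/\eps$ voters, the anonymous ones are constant on all non-unanimous profiles. Similar oligarchy theorems hold for rules with more alternatives, on finite domains closed under reversal, and for two-alternative mechanisms with arbitrary payments, when preferences are private and beliefs about them are unrestricted.

For two alternatives and large electorates, the least worst-case welfare loss of a publicly drawn mechanism is $\Theta(\eps^{1/2})$ with commonly known preferences and no payments, and $\Theta(\eps^{1/3})$ with private preferences, with or without payments.
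\end{abstract}

\section{Introduction}

A town with $n\ge3$ voters must decide whether to build a bridge. It holds a majority vote, but announces that with a small probability $\delta$ a randomly chosen ballot will decide instead. Honest voting is then strictly dominant, and the majority gets its way with probability at least $1-\delta$. By the usual standards, the problem is solved.

Now suppose that the voters are slightly \emph{translucent}, in the sense of Halpern and Pass \cite{HP}. Each may think that if she changed her plan, then with probability $\eps$ the change would be noticed and others would change theirs. The voters might be people who talk before the vote, or software agents that can inspect one another. (There is also evidence that people treat their own decision to vote as a sign of what others will do \cite{QT}.) Consider a supporter of the bridge who plans to vote against it, and who holds the following beliefs.
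\begin{itemize}
\item If she keeps to her plan, everyone else will vote for the bridge.
\item If she switched, then with probability $\eps$ everyone else would vote against it.
\end{itemize}
If $\delta/n\le\eps/2$, her plan is rational. Opponents of the bridge can reason symmetrically, so the behavior that she attributes to the others is rational as well. Every profile of ballots is therefore consistent with \emph{common counterfactual belief of rationality} (CCBR): everyone is rational, believes that the others would remain rational if she switched, and so on.

It is natural to look for a better mechanism. Implementation theory has many tools for removing unwanted behavior, such as cross-checked reports, challenges, lotteries and fines. For $\eps=0$ they implement almost any rule to any accuracy \cite{AM}. Moreover, the reactions that a voter fears must themselves be rational, so a mechanism that disciplines a few voters weakens the threats facing the rest. One might hope to discipline a whole electorate in this way.

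Our main result is that this works only if the weight of the voters decays geometrically. Call a rule \emph{virtually implementable} if, for every $\delta>0$, some finite mechanism makes all outcomes consistent with CCBR $\delta$-close to the rule. Unless we say otherwise, there are two alternatives and no payments, and preferences are commonly known among the voters but unknown to the designer.
\begin{itemize}
\item \emph{Every mechanism has an oligarchy} (Theorem~\ref{thm:main}). By adaptively reading $k$ preferences, one can find an interval that meets the range of CCBR outcomes whatever the other voters prefer. Its expected length under uniformly random preferences is at most $(1+\eps)^{-k}$, and this is sharp. For instance, let $\eps=0.01$. In every mechanism, for an electorate of any size, there is a profile at which at most $394$ voters dissent, and yet CCBR allows all the rest to win with probability no more than $0.51$.
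\item \emph{The virtually implementable rules are characterized by one inequality} (Theorem~\ref{thm:char}). With more than $1+1/\eps$ voters, an anonymous one must give the same outcome at all non-unanimous profiles. The threshold is exact.
\item \emph{More alternatives do not help} (Theorem~\ref{thm:many}). On a fixed finite domain of preferences closed under reversal, every virtually implementable rule is, on average, $\eta$-close to a decision tree of depth $O(\eps^{-1}\log(1/\eta))$.
\item \emph{Payments do not help if preferences are private} and beliefs about them are unrestricted (Theorem~\ref{thm:pay}). There is then a fixed oligarchy of size $O(1/(\eps\eta))$, however large the payments are.
\item \emph{Drawing voters by lot is optimal up to a constant factor} (Theorem~\ref{thm:rates}). In a large electorate, the least worst-case welfare loss of a publicly drawn mechanism is $\Theta(\eps^{1/2})$. With private preferences it is $\Theta(\eps^{1/3})$, whether or not payments are allowed.
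\end{itemize}

The main proof compares the mechanism with a zero-sum game between the two camps of voters. The minimax theorem gives a dichotomy for each voter. Either \emph{all} of her messages are rational whichever side she is on, or learning her side narrows the possible values of the zero-sum game by a factor of $1+\eps$ on average.

Halpern and Pass \cite{HP} characterize CCBR for $\eps=0$ and $\eps=1$. They define the intermediate structures and leave their study open, and we begin by characterizing CCBR in them. Capraro and Halpern \cite{CH} use partial translucency to explain cooperation in particular social dilemmas. They observe that cooperation in a public goods game becomes easier to justify as the group grows, but they do not require the feared reactions to be rational, and the game is not a design variable.

For $\eps=1$, CCBR amounts to iterated deletion of strategies whose best case is worse than another strategy's worst case. Friedman and Shenker \cite{FS} studied that procedure, and implementation by it, in a model of asynchronous learning. The same comparison underlies Li's obvious strategyproofness \cite{Li}. The result closest to ours is due to Bade and Gonczarowski \cite[Theorem 4.1]{BG}, who show that the deterministic, onto, obviously strategyproof mechanisms for two alternatives are the ``proto-dictatorships''. Their rules reappear as the deterministic case of our characterization. H\"afner, Pycia and Zeng \cite{HPZ} study mechanisms in which faster players observe the moves of slower ones. They ask for one good equilibrium under every pattern of leaks, whereas we ask that all outcomes consistent with CCBR be good.

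It is well known that few of many players can have a large influence on an outcome \cite{AS,FLP,MP}, and one step in Section~\ref{sec:pay} is an elementary instance of this. That fact alone does not limit implementation, since in our opening example a tiny influence makes honesty dominant. What has to be shown is that every mechanism leaves rational threats that outweigh this influence. For private preferences we follow Bergemann and Morris \cite{BM} in leaving beliefs unrestricted and in looking for types that share a rationalizable message. Our optimal mechanism for commonly known preferences is built on Wald's sequential test \cite{Wald}.

\section{Counterfactual Structures with Bounded Translucency}\label{sec:structures}

We recall the definitions of \cite{HP}. Let $\Gamma$ be a finite game with players $N=\{1,\dots,n\}$, strategy sets $\Sigma_i$ and payoffs $u_i$. A \emph{counterfactual structure} consists of a finite set $\Omega$ of states, a strategy profile $s(\omega)$ and beliefs $\PR_i(\omega)\in\Delta(\Omega)$ for each state, and a closest-state function $c$. The belief $\PR_i(\omega)$ is concentrated on states at which $i$ has the same strategy and belief as at $\omega$. Player $i$ plays $\sigma_i$ at the state $c(\omega,i,\sigma_i)$, and this state is $\omega$ if $\sigma_i=s_i(\omega)$. Her \emph{counterfactual belief} $\PR_{i,\sigma_i}(\omega)$ is the image of $\PR_i(\omega)$ under $c(\cdot,i,\sigma_i)$. The structure is \emph{strongly appropriate} if each counterfactual belief of a player is concentrated on states at which she holds that belief.

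Player $i$ is \emph{rational} at $\omega$ if the expected payoff of $s_i(\omega)$ under $\PR_i(\omega)$ is at least that of each $\sigma_i$ under $\PR_{i,\sigma_i}(\omega)$. Everyone is level-$0$ rational. A player is level-$(k+1)$ rational if she is rational and each of her counterfactual beliefs gives probability $1$ to all the others being level-$k$ rational. CCBR holds at a state if everyone is rational there at every level.

Two distributions are \emph{$\eps$-close} if their total variation distance is at most $\eps$. Equivalently, they can be written as
\begin{equation}\label{eq:tv}
\mu=(1-\eps)\lambda+\eps\pi,\qquad \nu=(1-\eps)\lambda+\eps\pi'
\end{equation}
for distributions $\lambda,\pi,\pi'$ on the same set. A structure is \emph{$\eps$-counterfactual} if, for all $\omega$, $i$ and $\sigma_i$, the distributions of the other players' strategies and beliefs under $\PR_i(\omega)$ and under $\PR_{i,\sigma_i}(\omega)$ are $\eps$-close.

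\begin{definition}\label{def:just}
A strategy $\sigma_i$ is \emph{justified} with respect to $Z_{-i}\subseteq\Sigma_{-i}$ if there is a $\mu\in\Delta(Z_{-i})$ such that, for every $\sigma_i'\in\Sigma_i$, some $\nu\in\Delta(Z_{-i})$ that is $\eps$-close to $\mu$ satisfies
\[
u_i(\sigma_i,\mu)\ge u_i(\sigma_i',\nu).
\]
A product set $Z$ is \emph{self-justifying} if, for all $i$, each strategy in $Z_i$ is justified with respect to $Z_{-i}$.
\end{definition}

Two facts will be used repeatedly. A justified strategy stays justified when $Z_{-i}$ grows, and a best response to a belief on $Z_{-i}$ is justified (take $\nu=\mu$). Let $Z^0_i=\Sigma_i$, and let $Z_i^{k+1}$ consist of the strategies justified with respect to $Z^k_{-i}$. By these facts the sets $Z^k$ are nonempty, decrease, and contain every self-justifying set. Their limit $R(\Gamma)$ is thus the largest self-justifying set.

\begin{theorem}\label{thm:ccbr}
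For $\eps\in[0,1]$ and a strategy profile $\vec\sigma$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\vec\sigma\in R(\Gamma)$;
\item[(b)] $\vec\sigma$ is played at a state satisfying CCBR in some strongly appropriate $\eps$-counterfactual structure;
\item[(c)] $\vec\sigma$ is played at a state satisfying CCBR in some $\eps$-counterfactual structure.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(a) $\Rightarrow$ (b):} Write $R=R(\Gamma)$. For each $i$ and $\sigma\in R_i$, take beliefs $\mu$ and $(\nu_\rho)_{\rho\in\Sigma_i}$ that justify $\sigma$, with $\nu_\sigma=\mu$. Couple each $\nu_\rho$ optimally with a single draw from $\mu$. This gives a distribution $\pi_{i,\sigma}$ on maps $r:\Sigma_i\to R_{-i}$ under which $r(\rho)$ has law $\nu_\rho$ and differs from $r(\sigma)$ with probability at most $\eps$.

The states are the tuples $(i,\sigma,r,\tau,\rho)$ where $\sigma\in R_i$, $r$ is any map $\Sigma_i\to R_{-i}$, $\tau,\rho\in\Sigma_i$, and either $\tau=\rho=\sigma$ or $\tau\ne\sigma$. At such a state:
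\begin{itemize}
\item Player $i$ plays $\rho$ and the others play $r(\tau)$.
\item The belief of $i$ is the law of $(i,\sigma,r',\tau,\rho)$ with $r'\sim\pi_{i,\sigma}$. When $\tau=\rho=\sigma$, call it $P_{i,\sigma}$.
\item A player $j\ne i$ who plays $\sigma_j$ has belief $P_{j,\sigma_j}$.
\item If $i$ switches to $\rho'\ne\rho$, the closest state is $(i,\sigma,r,\rho',\rho')$ if $\tau=\sigma$, and $(i,\sigma,r,\tau,\rho')$ otherwise. If $j\neq i$ switches, it is any state at which $j$ plays her new strategy.
\end{itemize}
Every belief of $i$ is concentrated on states with first coordinate $i$, and a switch maps it to another belief of the form in the second item. So the structure is strongly appropriate. At these states the others' strategies and beliefs are functions of $r(\tau)$, and a switch changes that profile with probability at most $\eps$. So the structure is $\eps$-counterfactual.

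A player with belief $P_{i,\sigma}$ is rational, and under each of her counterfactual beliefs every other player $j$ has a belief $P_{j,\sigma_j}$. By induction, all such players are rational at every level. Hence CCBR holds at $(1,\sigma_1,r,\sigma_1,\sigma_1)$, where $r$ is constantly $\vec\sigma_{-1}$.

\textbf{(b) $\Rightarrow$ (c):} This is immediate.

\textbf{(c) $\Rightarrow$ (a):} We show by induction that a level-$k$ rational player $i$ plays in $Z_i^k$. Suppose that $i$ is level-$(k+1)$ rational. Her actual belief is her counterfactual belief for her actual strategy. Thus all her beliefs project to distributions on $Z^k_{-i}$, and these justify her strategy.
\end{proof}

From now on we assume that $\eps\in(0,1]$.

\section{Bounding the Number of Voters Who Count}\label{sec:main}

Let $A$ be a finite set of alternatives. A \emph{type} is a nonconstant function $u:A\to[0,1]$, extended linearly to lotteries. Its \emph{reverse} is $\bar u=1-u$. Fix a finite set $\Theta$ of types that is closed under reversal. A \emph{mechanism} consists of finite message sets $M_i$ and an outcome function $g:\prod_iM_i\to\Delta(A)$. Each profile $\theta\in\Theta^N$ gives a game with payoffs $\theta_i(g(m))$. We write $R(\theta)$ for its largest self-justifying set.

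The mechanism \emph{$\delta$-implements} a rule $f:\Theta^N\to\Delta(A)$ if $|u(g(m))-u(f(\theta))|\le\delta$ for all $\theta$, all $m\in R(\theta)$ and all $u\in\Theta$. A rule is \emph{virtually implementable} if it can be $\delta$-implemented for every $\delta>0$.

With \emph{two alternatives} we identify a lottery with the probability $g$ of alternative $1$. We take $\Theta=\{0,1\}$, where type $1$ has payoff $g$ and type $0$ has payoff $1-g$. The \emph{range of outcomes} at $\theta$ is the interval $[\lo(\theta),\hi(\theta)]$ whose endpoints are the minimum and maximum of $g$ on $R(\theta)$.

A \emph{cube} is a subset of $\Theta^N$ obtained by fixing the types of some voters. The remaining voters are \emph{free}. A \emph{decision tree} starts from $\Theta^N$ and repeatedly \emph{queries} a free voter, splitting the current cube according to her type. Its leaves partition $\Theta^N$.

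\subsection{Strong Voters}

\begin{definition}
Let $h:\{0,1\}^N\to\mathbb R$, and let $i$ be free in a cube $C\subseteq\{0,1\}^N$. The \emph{margin} and \emph{overlap} of $i$ are
\begin{align*}
\mar_i(h,C)&=\min_{\theta\in C}\,[h(1,\theta_{-i})-h(0,\theta_{-i})],\\
\ov_i(h,C)&=\max_{\theta,\theta'\in C}\,[h(0,\theta_{-i})-h(1,\theta'_{-i})].
\end{align*}
Voter $i$ is \emph{strong} for $h$ on $C$ if
\[
(1-\eps)\,\mar_i(h,C)\ge\eps\,\ov_i(h,C),
\]
and \emph{strictly strong} if the inequality is strict. If no cube is mentioned, we mean $C=\{0,1\}^N$.
\end{definition}

The margin is what a vote is sure to achieve if it goes unnoticed, and the overlap is how far it can backfire if it is noticed. Since $\ov_i\ge-\mar_i$, a strong voter has nonnegative margin. She remains strong on every smaller cube in which she is free.

A two-alternative mechanism is \emph{direct} if $M_i=\{0,1\}$ for all $i$.

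\begin{lemma}\label{lem:honest}
Let $g$ be a direct mechanism. If $R(\theta)\subseteq C$ and $i$ is strictly strong for $g$ on $C$, then $R(\theta)_i=\{\theta_i\}$.
\end{lemma}

\begin{proof}
By (\ref{eq:tv}), any two $\eps$-close beliefs $\mu,\nu$ on $R(\theta)_{-i}$ satisfy
\[
g(1,\nu)-g(0,\mu)\ge(1-\eps)\,\mar_i(g,C)-\eps\,\ov_i(g,C)>0.
\]
So message $0$ is not justified for type $1$, and message $1$ is not justified for type $0$.
\end{proof}

\subsection{The Game Between the Two Camps}

We now find strong voters inside an arbitrary mechanism, with any number of alternatives. For a cube $C$, consider the game in which the fixed voters have their types and the free voters have constant payoffs. Let $Y(C)$ be its largest self-justifying set. Then $Y(C)_i=M_i$ for every free $i$, and $Y(\{\theta\})=R(\theta)$. If $C'\subseteq C$, then $Y(C')$ is self-justifying in the game for $C$, so $Y(C')\subseteq Y(C)$.

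Fix a type $u$ and put $\phi=u\circ g$. For $S\subseteq N$, consider the two-player zero-sum game with payoff $\phi$ in which the maximizer chooses an element of $Y(C)_S$ and the minimizer chooses an element of $Y(C)_{N\setminus S}$. Let $w_C(S)$ be its value in mixed strategies. This value is nondecreasing in $S$. Identifying sets with their indicator vectors, we regard $w_C$ as a function on $\{0,1\}^N$.

Let $T(C)$ and $\bar T(C)$ be the sets of voters whose types are fixed in $C$ to be $u$ and $\bar u$, respectively. Put
\[
a(C)=w_C(T(C)),\qquad b(C)=w_C(N\setminus\bar T(C)),\qquad \ell(C)=b(C)-a(C).
\]
Thus $0\le a(C)\le b(C)\le1$.

\begin{lemma}\label{lem:nest}
If $C'\subseteq C$, then $a(C')\ge w_C(T(C'))$ and $b(C')\le w_C(N\setminus\bar T(C'))$. Consequently, $[a(C'),b(C')]\subseteq[a(C),b(C)]$, and $[a(C),b(C)]$ meets the convex hull of $\phi(R(\theta))$ for every $\theta\in C$.
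\end{lemma}

\begin{proof}
Let $T=T(C')$, and let $\mu$ be optimal for the minimizer in the game defining $a(C')$. Let $m_T$ maximize $\phi(\cdot,\mu)$ over all of $\prod_{j\in T}M_j$. For each $j\in T$, the message $m_j$ is a best response of type $u$ to the belief $(m_{T\setminus\{j\}},\mu)$. Adding all these messages to $Y(C')$ therefore gives a self-justifying set, so they were in $Y(C')$ already. Hence $a(C')=\phi(m_T,\mu)$.

The strategy $\mu$ is also available to the minimizer in the game defining $w_C(T)$, so $w_C(T)\le\phi(m_T,\mu)=a(C')$. The bound on $b(C')$ is symmetric. The intervals are nested because $w_C$ is monotone. For the last claim take $C'=\{\theta\}$, and note that $a(\{\theta\})$ is an average of values of $\phi$ on $R(\theta)$.
\end{proof}

\begin{lemma}\label{lem:dich}
Let $i$ be free in $C$. Either $i$ is strong for $w_C$, or every message in $M_i$ is justified with respect to $Y(C)_{-i}$ both for type $u$ and for type $\bar u$.
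\end{lemma}

\begin{proof}
Consider the zero-sum game in which the maximizer chooses $x,x'\in M_i$, the minimizer chooses $y,p,q\in Y(C)_{-i}$, and the payoff is
\[
(1-\eps)[\phi(x,y)-\phi(x',y)]+\eps[\phi(x,q)-\phi(x',p)].
\]

Suppose that its value is at most $0$. Let $\lambda,\pi,\pi'$ be the laws of $y,p,q$ under an optimal strategy of the minimizer, and define $\mu,\nu$ by (\ref{eq:tv}). Then $\phi(x,\nu)\le\phi(x',\mu)$ for all $x,x'$. So the belief $\mu$ and counterfactual belief $\nu$ justify every message for type $u$. The belief $\nu$ and counterfactual belief $\mu$ justify every message for type $\bar u$.

Suppose instead that the value is positive. Let $\alpha,\beta$ be the laws of $x,x'$ under an optimal strategy of the maximizer, and put $d=\min_y[\phi(\alpha,y)-\phi(\beta,y)]$. Then
\begin{equation}\label{eq:power}
(1-\eps)d>\eps\bigl[\max_p\phi(\beta,p)-\min_q\phi(\alpha,q)\bigr].
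\end{equation}
For $S\subseteq N\setminus\{i\}$, let $w^\alpha(S)$ be defined like $w_C(S)$, except that the message of $i$ is drawn independently from $\alpha$. Define $w^\beta(S)$ in the same way. Since $Y(C)_i=M_i$, whichever side controls $i$ may use $\alpha$ or $\beta$. Therefore
\[
w_C(S\cup\{i\})\ge w^\alpha(S)\ge w^\beta(S)+d\ge w_C(S)+d,
\]
so the margin of $i$ is at least $d$. Also $w_C(S\cup\{i\})\ge\min_q\phi(\alpha,q)$ and $w_C(S)\le\max_p\phi(\beta,p)$ for all such $S$. So her overlap is at most the bracket in (\ref{eq:power}), and she is strong.
\end{proof}

\begin{lemma}\label{lem:shrink}
Let $i$ be free in $C$ and strong for $w_C$. Let $C_u$ and $C_{\bar u}$ be the subcubes of $C$ in which she has type $u$ and $\bar u$. Then
\[
\ell(C_u)+\ell(C_{\bar u})\le\frac{2\,\ell(C)}{1+\eps}.
\]
\end{lemma}

\begin{proof}
Let $d$ be the margin of $i$ for $w_C$, and put
\[
a'=w_C(T(C)\cup\{i\}),\qquad b'=w_C\bigl(N\setminus(\bar T(C)\cup\{i\})\bigr).
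\]
Since $a'\ge a(C)+d$ and $b'\le b(C)-d$, we have $b'-a'\le\ell(C)-2d$. Since $i$ is strong, $\eps(b'-a')\le(1-\eps)d$. Adding $1-\eps$ times the first inequality to twice the second gives
\[
(1+\eps)(b'-a')\le(1-\eps)\ell(C).
\]
By Lemma~\ref{lem:nest}, $\ell(C_u)\le b(C)-a'$ and $\ell(C_{\bar u})\le b'-a(C)$. Their sum is at most $\ell(C)+b'-a'\le2\ell(C)/(1+\eps)$.
\end{proof}

\subsection{The Oligarchy Theorem}

\begin{theorem}\label{thm:main}
For every two-alternative mechanism and every $k\ge0$, there is a decision tree of depth at most $k$, with a closed interval $I(C)\subseteq[0,1]$ at each leaf $C$, such that
\begin{enumerate}
\item[(a)] $I(C)$ meets $[\lo(\theta),\hi(\theta)]$ for every $\theta\in C$; and
\item[(b)] if $C$ is the leaf containing a uniformly random $\theta$, then $\E|I(C)|\le(1+\eps)^{-k}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $u$ to be type $1$, so that $\phi=g$. At a cube $C$ of depth less than $k$, query a free voter who is strong for $w_C$, if there is one. If there is none, stop. In that case $Y(C)$ is self-justifying at every $\theta\in C$, by Lemma~\ref{lem:dich}, so $R(\theta)=Y(C)$ throughout $C$. We then let $I(C)$ be any single point of $g(Y(C))$. At a cube of depth $k$, let $I(C)=[a(C),b(C)]$. Part (a) holds there by Lemma~\ref{lem:nest}.

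Let $X_t$ be $\ell$ of the cube reached after $t$ queries, or $0$ if the tree stopped earlier. Then $X_0\le1$, and $\E X_{t+1}\le\E X_t/(1+\eps)$ by Lemma~\ref{lem:shrink}. Since $X_k=|I(C)|$, this proves (b).
\end{proof}

The theorem does not assume that the mechanism implements any rule. So it also applies to a designer who gives up on close elections and wants only to get landslides right.

\begin{corollary}\label{cor:landslide}
Let $\eta\in(0,1)$ and $k=\lceil\ln(1/\eta)/\ln(1+\eps)\rceil$. Every two-alternative mechanism has a profile $\theta$ at which at least $n-k$ voters prefer the same alternative, and an $m\in R(\theta)$ that selects this alternative with probability at most $(1+\eta)/2$.
\end{corollary}

\begin{proof}
Some leaf $C$ has $|I(C)|\le\eta$. Let $\theta^1,\theta^0\in C$ give all free voters type $1$ and type $0$, respectively. Then $\lo(\theta^1)+(1-\hi(\theta^0))\le1+\eta$, so one of the two terms is at most $(1+\eta)/2$.
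\end{proof}

Taking $\eps=0.01$ and $\eta=0.02$ gives the figures in the introduction. The next example shows that the bound of Theorem~\ref{thm:main} cannot be improved uniformly in $n$.

\begin{example}
Consider the direct mechanism $g(m)=\sum_j z_jm_j$, where $z_j=\eps(1+\eps)^{-j}$. On a cube that fixes voters $1,\dots,i-1$, voter $i$ has margin $z_i$ and overlap $\sum_{j>i}z_j-z_i$. Since $z_i>\eps\sum_{j>i}z_j$, she is strictly strong. Applying Lemma~\ref{lem:honest} to the voters in order gives $R(\theta)=\{\theta\}$. On any cube that fixes at most $k$ voters, $g$ varies by at least $(1+\eps)^{-k}-(1+\eps)^{-n}$. Every interval satisfying (a) must be at least that long.
\end{example}

\begin{remark}
Definition~\ref{def:just} lets the chance of being noticed depend on what the others are doing. The impossibility does not rely on this. Suppose that we allow only counterfactual beliefs $\nu=(1-\eps)\mu+\eps\pi$, as in the introduction, and redefine $R$ and $Y$ accordingly. Then Theorem~\ref{thm:main} holds with the bound $(1-\eps/2)^k$.

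Indeed, Lemma~\ref{lem:nest} is unchanged. For a free voter $i$, let $v=\max_{x\in M_i}\min_{y\in Y(C)_{-i}}\phi(x,y)$. If some $\mu$ satisfies $(1-\eps)\phi(x,\mu)+\eps v\le\phi(x',\mu)$ for all $x,x'$, then all her messages are justified for type $u$. Otherwise the minimax theorem gives $\alpha,\beta$ with $\phi(\beta,y)\le(1-\eps)\phi(\alpha,y)+\eps v$ for all $y$. With $a',b'$ as in Lemma~\ref{lem:shrink}, we have $v\le a'$, and comparing values as in Lemma~\ref{lem:dich} gives $b'\le(1-\eps)b(C)+\eps a'$. Hence $\ell(C_u)+\ell(C_{\bar u})\le(2-\eps)\ell(C)$. The same holds with $u$ and $\bar u$ exchanged. So it suffices to query any free voter who has an unjustified message for one of the two types.
\end{remark}

\subsection{More Alternatives}

Theorem~\ref{thm:main} applies to any mechanism once we restrict the voters to a type $u$ and its reverse and replace $g$ by $u\circ g$. If the mechanism implements a rule, we can treat all types at once. The \emph{spread} of a function on a cube is its maximum minus its minimum.

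\begin{theorem}\label{thm:many}
Let $\Theta$ be a set of $K$ types closed under reversal, and suppose that some mechanism $\delta$-implements $f:\Theta^N\to\Delta(A)$. For every $\eta\in(0,1)$ there is a decision tree of depth at most $\frac K2\lceil\frac K\eps\ln\frac1\eta\rceil$ such that, for every $u\in\Theta$, the expected spread of $u\circ f$ on the leaf containing a uniformly random $\theta$ is at most $\eta+4\delta$.
\end{theorem}

\begin{proof}
Choose one type from each pair $\{u,\bar u\}$. Let these types take turns, with $k=\lceil\frac K\eps\ln\frac1\eta\rceil$ turns each. Write $w^u_C$ and $\ell^u$ for the quantities defined from $u$. When it is the turn of $u$ at a cube $C$, query a free voter who is strong for $w_C^u$.

If there is none, stop. Let $\theta^*\in C$ give type $u$ to all free voters. By Lemma~\ref{lem:dich}, $R(\theta^*)=Y(C)$, which contains $R(\theta)$ for every $\theta\in C$. Hence $|u'(f(\theta))-u'(f(\theta^*))|\le2\delta$ for all $u'\in\Theta$, and all spreads on $C$ are at most $4\delta$.

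By Lemma~\ref{lem:nest}, no query increases $\ell^u$. On a turn of $u$, the queried voter has each of the types $u$ and $\bar u$ with probability $1/K$. By Lemma~\ref{lem:shrink}, the expectation of $\ell^u$ is then multiplied by at most $1-\frac{2\eps}{K(1+\eps)}\le1-\frac\eps K$. If we count $\ell^u$ as $0$ after stopping, its final expectation is at most $(1-\eps/K)^k\le\eta$. At a leaf $C$ of full depth, Lemma~\ref{lem:nest} shows that the spread of $u\circ f$, which equals that of $\bar u\circ f$, is at most $\ell^u(C)+2\delta$.
\end{proof}

\section{Characterizing the Implementable Rules}\label{sec:char}

We return to two alternatives. If $\eps$ were $0$, every monotone rule would be virtually implementable, by mixing it with a random dictatorship as in the introduction. For $\eps>0$ the answer is as follows.

\begin{theorem}\label{thm:char}
For a rule $f:\{0,1\}^N\to[0,1]$, the following are equivalent:
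\begin{enumerate}
\item[(a)] $f$ is virtually implementable;
\item[(b)] every cube with a free voter has a free voter who is strong for $f$ on that cube;
\item[(c)] for every $\delta>0$ there is a direct mechanism $g$ with $|g-f|\le\delta$ and $R(\theta)=\{\theta\}$ for all $\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(a) $\Rightarrow$ (b):} If $f$ is constant on $C$, every free voter is strong. Otherwise take a mechanism that $\delta$-implements $f$, where $2\delta$ is less than the spread of $f$ on $C$. Then $R(\theta)$ is not constant on $C$, so by Lemma~\ref{lem:dich} some free voter $i$ is strong for $w_C$.

For $\theta\in C$, both $T(\{\theta\})$ and $N\setminus\bar T(\{\theta\})$ are the set with indicator vector $\theta$. Lemma~\ref{lem:nest} gives $b(\{\theta\})\le w_C(\theta)\le a(\{\theta\})$. So $w_C(\theta)$ lies in $[\lo(\theta),\hi(\theta)]$, and is within $\delta$ of $f(\theta)$. Hence
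\[
(1-\eps)\,\mar_i(f,C)\ge\eps\,\ov_i(f,C)-2\delta .
\]
Let $\delta\to0$ along a sequence on which $i$ is constant.

\textbf{(b) $\Rightarrow$ (c):} Take a decision tree of depth $n$ that always queries a voter who is strong on the current cube. Let $h(\theta)=\sum_{t=1}^n2^{-t}\theta_{i_t}$, where $i_1,\dots,i_n$ is the order in which the voters are queried at $\theta$. If $i$ is queried at $C$, then $\mar_i(h,C)\ge2^{-n}$ and $\ov_i(h,C)\le-2^{-n}$. Margins are superadditive and overlaps are subadditive. So for $\delta\in(0,1)$, voter $i$ is strictly strong on $C$ for $g=(1-\delta)f+\delta h$. Now apply Lemma~\ref{lem:honest} successively along the path of $\theta$.

\textbf{(c) $\Rightarrow$ (a):} This is immediate.
\end{proof}

A rule is \emph{anonymous} if it depends only on the number of voters of type $1$.

\begin{corollary}\label{cor:anon}
If $n\le1+1/\eps$, the random dictatorship $f(\theta)=\frac1n\sum_i\theta_i$ is virtually implementable. If $n>1+1/\eps$, every virtually implementable anonymous rule is constant on the non-unanimous profiles.
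\end{corollary}

\begin{proof}
In the random dictatorship, every voter has margin $1/n$ and overlap $(n-2)/n$. She is strong exactly when $n\le1+1/\eps$, and is then strong on all subcubes in which she is free.

Now let $f(\theta)=F(\sum_i\theta_i)$ be virtually implementable, and let $d\ge0$ be the margin of a voter who is strong on $\{0,1\}^N$. Every increment of $F$ is at least $d$, so her overlap is $F(n-1)-F(1)\ge(n-2)d$. Thus
\[
(1-\eps)d\ge\eps[F(n-1)-F(1)]\ge\eps(n-2)d.
\]
If $n>1+1/\eps$, this forces $d=0$ and $F(1)=\dots=F(n-1)$.
\end{proof}

\begin{remark}
For a rule with values in $\{0,1\}$, the answer does not depend on $\eps>0$. A strong voter either has margin $1$, or has margin $0$ and overlap at most $0$. So a voter is strong on a cube exactly when there is an alternative that she can force, within the cube, by voting for it. The nonconstant rules satisfying (b) are therefore those in which voters are approached in a fixed order and each may impose a specified alternative or pass. These are the proto-dictatorships of \cite{BG}. In particular, majority rule with three voters is not virtually implementable for any $\eps>0$.
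\end{remark}

\section{Mechanisms with Payments}\label{sec:pay}

Payments let the designer treat each voter separately, and they can insure a voter against the reactions of others. But insuring one of her two types leaves the other exposed. We show that this suffices for an oligarchy when preferences are private.

There are two alternatives. A \emph{mechanism with payments} has, in addition, arbitrary functions $t_i:\prod_jM_j\to\mathbb R$. The payoffs of the two types of voter $i$ are $U_i^1=g+t_i$ and $U_i^0=1-g+t_i$. Each voter knows her own type and may hold any belief about the types of the others. A switch may change their messages, but not their types.

Our solution concept is the corresponding analogue of Definition~\ref{def:just}. Given sets $Z_j(0),Z_j(1)\subseteq M_j$, a \emph{conjecture} of $i$ is a distribution on pairs $(\theta_{-i},m_{-i})$ with $m_j\in Z_j(\theta_j)$ for all $j\ne i$. A message $x$ is \emph{justified for type $\theta_i$} if there is a conjecture $\mu$ such that, for every $x'\in M_i$, some $\eps$-close conjecture $\nu$ with the same marginal on types satisfies $U_i^{\theta_i}(x,\mu)\ge U_i^{\theta_i}(x',\nu)$. As before, there is a largest self-justifying family of sets $R_i(\theta_i)$, and these sets are nonempty. For $\eps=0$ this is the belief-free rationalizability used in \cite{BM}.

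In this model $R(\theta)$ means $\prod_iR_i(\theta_i)$, and $\lo$ and $\hi$ are defined from it. Put $R_{-i}=\prod_{j\ne i}(R_j(0)\cup R_j(1))$. Every best response of type $\theta_i$ to a distribution on $R_{-i}$ belongs to $R_i(\theta_i)$.

Consider the zero-sum game in which the maximizer chooses $(x^1,x^0)\in R_i(1)\times R_i(0)$, the minimizer chooses $y\in R_{-i}$, and the payoff is $g(x^1,y)-g(x^0,y)$. Let $d_i$ be its value. Let $\alpha_i,\beta_i$ be the marginals of an optimal strategy of the maximizer, and let $\lambda_i$ be optimal for the minimizer. Fix $\eta\in(0,1)$ and put $J_0=\{i:d_i>\eps\eta\}$. For every $\theta$,
\begin{equation}\label{eq:chain}
\lo(\theta)+\sum_{i\in J_0}(1-\theta_i)d_i\le1 .
\end{equation}
To see this, let the voters $i\in J_0$ of type $0$ independently play $\beta_i$, and give every other voter $j$ a message in $R_j(\theta_j)$. The expectation of $g$ is at least $\lo(\theta)$. Replacing the $\beta_i$ by the $\alpha_i$, one at a time, raises it by at least $d_i$ each time. Taking $\theta=(0,\dots,0)$ in (\ref{eq:chain}) gives $|J_0|\le1/(\eps\eta)$.

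Given $J\supseteq J_0$, call a voter $i\notin J$ \emph{exposed} if there are profiles $\theta,\theta'$ that agree on $J$ and satisfy $\theta_i=0$, $\theta'_i=1$ and $\lo(\theta)-\hi(\theta')>\eta$.

\begin{lemma}\label{lem:pool}
If $J\supseteq J_0$ and every voter outside $J$ is exposed, then $R_i(0)\cap R_i(1)\ne\emptyset$ for every $i\notin J$.
\end{lemma}

\begin{proof}
A \emph{selection} $s$ specifies messages $s_j(0)\in R_j(0)$ and $s_j(1)\in R_j(1)$ for every $j$. We define a map $s\mapsto s'$ on selections. For $j\in J$, let $s'_j=s_j$. For $i\notin J$, fix profiles $\theta,\theta'$ showing that she is exposed. Identifying message profiles with point masses, put
\[
\mu=(1-\eps)\lambda_i+\eps\,s_{-i}(\theta_{-i}),\qquad
\nu=(1-\eps)\lambda_i+\eps\,s_{-i}(\theta'_{-i}).
\]
Let $s'_i(0)=x^0$ be a best response of type $0$ to $\mu$, and let $s_i'(1)=x^1$ be a best response of type $1$ to $\nu$. Then $s'$ is a selection. Since $(x^0,s_{-i}(\theta_{-i}))\in R(\theta)$ and $(x^1,s_{-i}(\theta'_{-i}))\in R(\theta')$, and since $d_i\le\eps\eta$,
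\[
g(x^0,\mu)-g(x^1,\nu)\ge-(1-\eps)d_i+\eps\eta\ge0 .
\]
The payments cancel in the sum
\begin{multline*}
[U_i^1(x^0,\mu)-U_i^1(x^1,\nu)]+[U_i^0(x^1,\nu)-U_i^0(x^0,\mu)]\\
=2[g(x^0,\mu)-g(x^1,\nu)],
\end{multline*}
so at least one of the two brackets on the left is nonnegative.

There are finitely many selections, so the map has a cycle. For every $s$ on this cycle and every $i\notin J$, add $x^0$ to $R_i(1)$ if the first bracket is nonnegative, and add $x^1$ to $R_i(0)$ otherwise. We claim that the enlarged family is self-justifying.

Fix such an $s$ and $i$. Since $s$ is itself the image of a selection on the cycle, each $j\notin J$ has a type whose enlarged set contains both $s_j(0)$ and $s_j(1)$. For $j\in J$ we have $\theta_j=\theta_j'$. Hence a single type profile allows both $s_{-i}(\theta_{-i})$ and $s_{-i}(\theta'_{-i})$. Attach this type profile to both point masses, and attach allowed types to $\lambda_i$ in the same way in $\mu$ and in $\nu$. This turns $\mu$ and $\nu$ into $\eps$-close conjectures with the same marginal on types.

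If the first bracket is nonnegative, then $U_i^1(x^0,\mu)\ge U_i^1(x^1,\nu)\ge U_i^1(x,\nu)$ for all $x$, so $x^0$ is justified for type $1$. Otherwise $x^1$ is justified for type $0$ in the same way. This proves the claim. By maximality, the added messages were present already.
\end{proof}

\begin{theorem}\label{thm:pay}
Suppose that preferences are private. For every two-alternative mechanism with payments and every $\eta\in(0,1)$, there are a set $J$ of voters with
\[
|J|\le|J_0|+\lceil\log_2(1/\eta)\rceil\le\frac1{\eps\eta}+\lceil\log_2(1/\eta)\rceil
\]
and closed intervals $I(\theta_J)\subseteq[0,1]$ such that $I(\theta_J)$ meets $[\lo(\theta),\hi(\theta)]$ for every $\theta$, and $\E|I(\theta_J)|\le2\eta$ for uniformly random $\theta$.
\end{theorem}

\begin{proof}
For a cube $C$, let $G(C)=\max\{0,\ \max_C\lo-\min_C\hi\}$. There is an interval of length $G(C)$ that meets $[\lo(\theta),\hi(\theta)]$ for all $\theta\in C$: take $[\min_C\hi,\max_C\lo]$ if $G(C)>0$, and the point $\max_C\lo$ otherwise.

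Start with $J=J_0$, and repeatedly add a voter outside $J$ who is not exposed, for up to $r=\lceil\log_2(1/\eta)\rceil$ steps. If there is no such voter, then by Lemma~\ref{lem:pool} all profiles that agree on $J$ share a message profile, so $G=0$ on every cube that fixes exactly $J$.

Otherwise, suppose that $i$ is added, splitting $C$ into $C_0$ and $C_1$. Each of $G(C_0)$ and $G(C_1)$ is at most $G(C)$. If both are positive, then
\[
G(C_0)+G(C_1)=\bigl[\max_{C_1}\lo-\min_{C_0}\hi\bigr]+\bigl[\max_{C_0}\lo-\min_{C_1}\hi\bigr]\le G(C)+\eta,
\]
because $i$ is not exposed. So in all cases the average of $G(C_0)$ and $G(C_1)$ is at most $(G(C)+\eta)/2$. After $r$ steps, $\E G\le2^{-r}+\eta\le2\eta$.
\end{proof}

\section{Characterizing the Cost of Translucency}\label{sec:cost}

A fixed oligarchy may be unrepresentative, but the designer can choose one at random. We now find the order of the welfare loss that remains, for two alternatives.

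Let $S(\theta)=\frac1n\sum_i(2\theta_i-1)$, and write $S^+$ and $S^-$ for its positive and negative parts. The worst per capita loss of a mechanism at $\theta$, relative to the majority decision, is
\[
\loss(\theta)=S^+(\theta)\,(1-\lo(\theta))+S^-(\theta)\,\hi(\theta).
\]
Payments are not counted. The designer draws a mechanism from a finitely supported distribution and announces it before play. Let $L(n,\eps)$ be the infimum over such distributions of $\max_\theta\E\,\loss(\theta)$, in the model of Section~\ref{sec:main}. Let $L^{\rm priv}(n,\eps)$ be the same quantity in the model of Section~\ref{sec:pay}.

The next lemma is a standard testing bound, and applies in both models. For $k\ge1$, put $\gamma=1/(8\sqrt k)$. Let $\E_+$ and $\E_-$ denote expectation when types are independent and equal to $1$ with probability $(1+\gamma)/2$ and $(1-\gamma)/2$, respectively.

\begin{lemma}\label{lem:test}
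Let $n\ge1100k$. Suppose that a mechanism has a decision tree of depth at most $k$ whose intervals satisfy Theorem~\ref{thm:main}(a) and have expected length at most $1/4$ under the uniform distribution. Then $\E_+\loss+\E_-\loss\ge1/(64\sqrt k)$.
\end{lemma}

\begin{proof}
Let $[a,b]$ be the interval at the leaf reached. Under either biased distribution, the answer to a query has relative entropy at most $\gamma^2$ with respect to a fair bit. By the chain rule and Pinsker's inequality, the law of the leaf is within total variation distance $\gamma\sqrt{k/2}\le1/8$ of its law under the uniform distribution. Hence
\[
\E_+[1-b]+\E_-[a]\ge1-\tfrac14-\tfrac28=\tfrac12.
\]
We have $\loss\ge\frac\gamma2(1-b)$ when $S\ge\gamma/2$, and $\loss\ge\frac\gamma2a$ when $S\le-\gamma/2$. By Hoeffding's inequality \cite{Hoeffding}, each of these conditions fails under the corresponding distribution with probability at most $e^{-n\gamma^2/8}\le1/8$. So the sum of the two expected losses is at least $\frac\gamma2(\frac12-\frac28)=\gamma/8$.
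\end{proof}

\begin{theorem}\label{thm:rates}
If $n\ge5500/\eps$, then
\[
\frac{\eps^{1/2}}{250}\le L(n,\eps)\le3\eps^{1/2}
\qquad\text{and}\qquad
\frac{\eps^{1/3}}{500}\le L^{\rm priv}(n,\eps)\le3\eps^{1/3}.
\]
Both upper bounds are achieved by direct mechanisms without payments.
\end{theorem}

\begin{proof}
\textbf{Lower bound on $L$:} Let $k=\lceil2/\eps\rceil\le3/\eps$. Since $1+\eps\ge2^\eps$, we have $(1+\eps)^{-k}\le1/4$. By Theorem~\ref{thm:main}, Lemma~\ref{lem:test} applies to every mechanism. Averaging over the designer's draw and the two distributions gives $L\ge1/(128\sqrt k)\ge\eps^{1/2}/250$.

\textbf{Upper bound on $L$:} We may assume that $\eps<1/9$. Let $B=\lceil\eps^{-1/2}\rceil$, and choose $H$ with $(1-\eps)^H\le\eps^{1/2}/2$. Draw voters $i_1,\dots,i_H$ uniformly with replacement, and announce the list. Each voter submits one bit. The ballots are processed in the listed order, with a tally that starts at $0$:
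\begin{itemize}
\item At step $t$, with probability $\eps$, the ballot of $i_t$ is declared to be the outcome.
\item Otherwise the tally moves up by one if her ballot is $1$, and down by one if it is $0$. If it reaches $B$, the outcome is $1$. If it reaches $-B$, the outcome is $0$.
\item If nothing is decided after $H$ steps, a fair coin decides.
\end{itemize}
For fixed results of the coin tosses, raising a ballot raises the tally pointwise and cannot change the outcome from $1$ to $0$.

Fix the list and $\theta$. Let $\tau$ be the first step at which the tally of the true types reaches $\pm B$, or $H$ if there is none. We show by induction that $i_t$ is truthful in $R(\theta)$ for $t\le\tau$. We may assume that $i_t$ has not appeared before. On the cube that fixes the earlier ballots at the true types,
\[
g(m)=\text{constant}+(1-\eps)^{t-1}\bigl[\eps\,m_{i_t}+(1-\eps)F(m)\bigr],
\]
where $F$ is nondecreasing with values in $[0,1]$. Up to the factor $(1-\eps)^{t-1}$, her margin is at least $\eps$ and her overlap is at most $1-2\eps$. Since $(1-\eps)\eps>\eps(1-2\eps)$, Lemma~\ref{lem:honest} completes the induction. Thus $g=g(\theta)$ on $R(\theta)$.

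By symmetry, suppose that $S=S(\theta)>0$. Over the draw of the list, the true tally is a random walk with drift $S$. Wald's identity gives $S\,\E\tau\le B$, so some ballot is declared to be the outcome with probability at most $\eps B/S$. The tally reaches $-B$ with probability at most $\bigl(\frac{1-S}{1+S}\bigr)^B\le e^{-2SB}$. Therefore
\[
\E\,\loss(\theta)\le\eps B+Se^{-2SB}+(1-\eps)^H
\le2\eps^{1/2}+\frac1{2eB}+\frac{\eps^{1/2}}2\le3\eps^{1/2}.
\]

\textbf{Lower bound on $L^{\rm priv}$:} Take $\eta=1/8$ in Section~\ref{sec:pay}, and let $k=\lceil\eps^{-2/3}\rceil+3\le5\eps^{-2/3}$. If a mechanism has $|J_0|\le k-3$, then Theorem~\ref{thm:pay} and Lemma~\ref{lem:test} give $\E_+\loss+\E_-\loss\ge\eps^{1/3}/144$.

Otherwise $\sum_{i\in J_0}d_i\ge\eps^{-2/3}\cdot\eps/8$. By (\ref{eq:chain}),
\[
\loss(\theta)\ge S(\theta)\sum_{i\in J_0}(1-\theta_i)d_i .
\]
Let $\E_*$ refer to independent types that equal $1$ with probability $3/4$. Then $\E_*[S\cdot(1-\theta_i)]=\frac{n-3}{8n}\ge\frac1{16}$, so $\E_*\loss\ge\eps^{1/3}/128$.

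For every mechanism, the three expected losses thus sum to at least $\eps^{1/3}/144$. Averaging gives $L^{\rm priv}\ge\eps^{1/3}/432$.

\textbf{Upper bound on $L^{\rm priv}$:} We may assume that $\eps<1/27$. Announce a uniformly random committee of $k=\lceil\eps^{-2/3}\rceil$ voters, and note that $k\eps\le2\eps^{1/3}<1$. With probability $k\eps$, the ballot of a random member decides. Otherwise the majority of the committee decides, with ties broken by a fair coin. Each member has margin at least $\eps$ and overlap at most $1-2\eps$. The calculation in Lemma~\ref{lem:honest} shows that no conjecture justifies a false ballot from a member. By Hoeffding's inequality for sampling without replacement,
\[
\E\,\loss(\theta)\le k\eps+|S|e^{-kS^2/2}\le2\eps^{1/3}+k^{-1/2}\le3\eps^{1/3}.\qedhere
\]
\end{proof}

\section{Discussion}

Translucency was introduced to explain how rational players can cooperate. The same beliefs limit how many players an institution can reliably listen to. For a fixed electorate the welfare cost vanishes as $\eps\to0$. For fixed $\eps$, however, equal treatment within a single mechanism becomes nearly useless beyond $1+1/\eps$ voters. A public lottery restores equal treatment before the draw, at the cost given by Theorem~\ref{thm:rates}.

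The two exponents in that theorem have a simple explanation. When preferences are commonly known, a voter knows whether the count will reach her, so the mechanism can stop early in a landslide. When they are private, a voter may believe that the election is a landslide, and she needs influence even then. That influence is paid for with wrong decisions.

Our results concern what can be guaranteed under CCBR, and do not predict that voters will adopt the beliefs used in the proofs. They cover a mechanism with several stages when voters choose complete plans in advance, but they do not impose sequential rationality within it. They also assume that the designer sends no private signals. Two questions remain open here. The first is whether payments can overcome the oligarchy theorem when preferences are commonly known. The second is whether a similar theorem holds in equilibrium, when beliefs about actual play must be correct.

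\end{document}
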